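# How Many Runs Through a Cycle? A Doubly Exponential Lower Bound for Truncated Tupled Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The global valuation of Cayrol and Lagasquie-Schiex describes an argument by the lengths of its attack and defence branches. Cycles produce infinitely many branches, and these authors proposed to stop after a bounded number of runs through the cycles. We ask how large this number must be before the comparison of the resulting finite values settles. We take "$r$ runs" to mean that a branch visits no argument more than $r$ times.

When the cycles are pairwise disjoint, exponentially many runs can be necessary, and they suffice up to the parity of $r$. Interconnected cycles cost a second exponential. We construct graphs with $O(m)$ arguments, of bounded degree and without odd cycles, in which an argument is strictly worse than its only attacker for every $r\le 2^{2^m}$. The same argument is strictly better for all large $r$, and also for the untruncated values. We prove a matching doubly exponential upper bound for pairs of arguments whose numbers of defence branches, and of attack branches, grow at different exponential rates. Finally, when branches are cut by length instead, a complete preordering computable in polynomial time respects every strict comparison which holds at all large cut-offs.

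## 1. Introduction

In the framework of Dung (1995), an argument is either inside or outside an extension. Cayrol and Lagasquie-Schiex (2005) obtained finer distinctions from the attack graph alone, in two ways:

- a *local* valuation computes the value of an argument from the values of its direct attackers;
- the *global* valuation records in two tuples the lengths of all the defence branches and all the attack branches of the argument.

Tupled values are compared first by counting the branches, and only in case of a tie by looking at their lengths. An argument is *well-defended* when no direct attacker is strictly better than it.

With cycles, the tuples may be infinite. The algorithm of Cayrol and Lagasquie-Schiex (2005, Section 3.2.3 and Appendix B) therefore takes a maximum "number of runs through a cycle" and returns finite tuples. Their article gives no bound on the number to be used.

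Related work does not provide one. Bonzon, Delobelle, Konieczny, and Maudet (2016) restrict the valuation to acyclic graphs. They ask for a close variant which is total and easy to compute on graphs with cycles. Blümel, Sauerwald, Skiba, and Thimm (2026) show that the discussion-based semantics, which compares path counts lexicographically, is decidable in polynomial time. Paths with at most $r$ visits per vertex were studied by Abasi, Bshouty, Gabizon, and Haramaty (2014), whose concern is the existence of a long one. We know of no earlier bound on the value of $r$ from which two numbers of such paths keep the same order.

We count runs by bounding the number of visits to each argument, and we apply the original comparison to the finite tuples. For graphs with $n$ arguments, we show the following.

- Without interconnected cycles, the comparison depends only on the parity of $r$ once $r\ge4^{n+2}$, and an exponential threshold is unavoidable (Theorem 1).
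- With interconnected cycles, the comparison can be the opposite of its final result for **every $r$ up to $2^{2^{\Omega(n)}}$** (Theorem 2). This is our main result. Merely writing down a sufficient number of runs can take exponentially many digits.
- For pairs of arguments separated by their growth rates, as ours are, $2^{2^{O(n)}}$ runs suffice (Theorem 3).

We also give one answer to the question of Bonzon et al., based on cutting the branches by length (Theorem 4).

The proof of Theorem 2 expresses the growth rate of the number of branches as the *capacity* of a matrix, a quantity from matrix scaling (Gurvits & Yianilos, 1998). We then make the minimisation defining this capacity imitate Gauss's arithmetic-geometric mean iteration, which converges quadratically (see Borwein & Borwein, 1987). Repeated squaring is a familiar source of doubly exponentially small numbers (see, for example, Etessami & Yannakakis, 2010). The contribution here is to obtain it from counting paths in an unweighted graph of bounded degree.

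Section 2 gives the definitions. Sections 3 and 4 treat disjoint and interconnected cycles, Section 5 treats the cut by length, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Tupled values and their truncation

### 2.1 The global valuation

An *attack graph* is a finite directed graph whose vertices are the arguments and whose edges are the attacks. We write $n$ for the number of arguments. Paths may repeat vertices, whereas cycles are elementary. Two distinct cycles are *interconnected* if they share an argument. Logarithms are natural.

A *leaf* is an unattacked argument, and a *branch* for $A$ is a path from a leaf to $A$. It is a *defence branch* if its length is even, and an *attack branch* otherwise.

We assume that every argument is reachable from a leaf. In the original definition, an unattacked cycle receives the same values as if a new leaf attacked each of its arguments, so it reduces to this case. Leaves are by convention better than all other arguments. **The arguments we compare are never leaves.**

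**Definition 1 (Tupled value, following Cayrol & Lagasquie-Schiex, 2005)** *The value of $A$ is $v(A)=[v_p(A),v_i(A)]$. Here $v_p(A)$ (resp. $v_i(A)$) lists the lengths of the defence (resp. attack) branches for $A$, in non-decreasing order and with multiplicity.*

**Definition 2 (Comparison, following their Algorithm 1)** *Equal values are equivalent. For $v\ne w$, with cardinalities taken in $\mathbb N\cup\{\infty\}$:*

- *First step. If $(|v_p|,|v_i|)\ne(|w_p|,|w_i|)$, then $v\succ w$ iff $|v_p|\ge|w_p|$ and $|v_i|\le|w_i|$.*
- *Second step. Otherwise, $v\succ w$ iff $v_p\le_{lex}w_p$ and $v_i\ge_{lex}w_i$.*

*The* verdict *on a pair is one of: better, worse, equivalent, incomparable.*

Infinite tuples are easy to compare, by the standard argument for the equivalence of weighted automata (Tzeng, 1992).

**Property 1 (Untruncated values)** *The verdict on $v(A)$ and $v(B)$ is determined by the branches of length less than $2n$, together with the knowledge of which tuples are infinite. It is computable in polynomial time.*

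However, when all four tuples are infinite, the first step makes no distinction. One short branch then outweighs any surplus of longer ones, which reverses the priorities used on acyclic graphs. Comparing truncated values as finite tuples keeps the first step in force.

### 2.2 A bounded number of runs

**Definition 3 (Value after $r$ runs)** *Let $r\ge1$. An $r$-path is a path which visits each vertex at most $r$ times. The value $v^r(A)$ is defined like $v(A)$, using only the branches which are $r$-paths. Its numbers of defence and attack branches are denoted by $p_r(A)$ and $q_r(A)$. We write $A\succ_rB$ for $v^r(A)\succ v^r(B)$.*

**Example 1** *If a leaf attacks $A$, and $A$ and $B$ attack each other, then $v^r(A)=[(),(1,3,\dots,2r-1)]$ and $v^r(B)=[(2,4,\dots,2r),()]$.*

**Note:** On a cycle which meets no other, Definition 3 allows a branch to begin at most $r$ laps. The original article does not specify how runs are counted among interconnected cycles, so Definition 3 is our convention there. Our lower bounds also hold if one bounds the number of uses of each attack instead.

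## 3. Cycles which are not interconnected

### 3.1 Building attack graphs from modules

**Definition 4 (Module)** *A module $X$ is a finite directed multigraph, with loops allowed, having an entry vertex and an exit vertex. Every vertex is reachable from the entry. The number of $r$-paths from the entry to the exit is $N_r(X)$, where parallel edges give distinct paths.*

The *product* $XY$ joins the exit of $X$ to the entry of a disjoint copy of $Y$ by one edge. Thus $N_r(XY)=N_r(X)N_r(Y)$.

**Example 2** *The module $U$ has one vertex and one loop, so $N_r(U)=r$. The module $V$ consists of two parallel edges from its entry to its exit, so $N_r(V)=2$.*

**Definition 5 (The graph $\mathcal G(X,Y)$)** *In disjoint copies of $X$ and $Y$, replace each vertex $u$ by three arguments $u^1\to u^2\to u^3$. Replace each edge $\varepsilon$ from $u$ to $w$ by a new argument with attacks $u^3\to\varepsilon\to w^1$. Denote the entries by $s_X,s_Y$ and the exits by $t_X,t_Y$. Add arguments $L,L_X,L_Y,Z,A,B$ and the attacks*
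$$L_X\to s_X^1,\qquad L_Y\to Z\to s_Y^1,\qquad t_X^3\to B,\qquad t_Y^3\to B,\qquad L\to B\to A .$$

**Property 2** *The graph $\mathcal G(X,Y)$ has no odd cycle, and $A$ belongs to all its preferred and stable extensions. Moreover:*

1. *If $N_r(X)>N_r(Y)+1$ then $B\succ_rA$. If $N_r(X)<N_r(Y)+1$ then $A\succ_rB$.*
2. *If $N_r(X)$ and $N_r(Y)$ are both unbounded in $r$, then $v(A)\succ v(B)$.*
3. *A branch for $A$ or $B$ is an $r$-path iff it uses each attack at most $r$ times.*

**Example 3** *In $\mathcal G(U^2,U)$ we have $v(A)\succ v(B)$, but $B\succ_rA$ for all $r\ge2$.*

So the truncated verdict can settle on a result which differs from the untruncated one. In our lower bounds the two results agree, and only the delay is at issue.

### 3.2 An exponential threshold

**Theorem 1** *Consider attack graphs without interconnected cycles.*

1. *For $r\ge4^{n+2}$, the verdict on $v^r(A)$ and $v^r(B)$ depends only on the parity of $r$.*
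2. *For each $m\ge1$, there is such a graph with $O(m)$ arguments in which $B\succ_rA$ for all $r\le2^m$, and $A\succ_rB$ for all sufficiently large $r$.*

## 4. Interconnected cycles

### 4.1 The lower bound

**Theorem 2** *For each $m\ge1$, there is an attack graph with $O(m)$ arguments, without odd cycles and with degrees bounded by an absolute constant, containing an argument $A$ with a single attacker $B$ such that:*

1. *$B\succ_rA$ for every $r$ with $1\le r\le2^{2^m}$;*
2. *$A\succ_rB$ for every sufficiently large $r$;*
3. *$v(A)\succ v(B)$, and $A$ belongs to every preferred and every stable extension.*

Thus $A$ is accepted in the sense of Dung, well-defended for the untruncated valuation, and well-defended after enough runs. Yet it is not well-defended for any number of runs up to $2^{2^m}$. All these comparisons are strict, so the theorem also applies to any refinement of Definition 2 which preserves strict comparisons.

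The theorem rests on the two lemmas below.

### 4.2 The growth rate of the number of paths

**Definition 6 (Rate)** *Let $\Gamma$ be a strongly connected multigraph, with $M_{uw}$ edges from $u$ to $w$. Its rate is*
$$\rho(\Gamma)=\inf_{y>0}\ \prod_u\max\Big(1,\frac{(My)_u}{y_u}\Big).$$

When every vertex has a loop, the maximum can be dropped, and $\rho(\Gamma)$ is the capacity of $M$.

A *circulation* is a non-negative function on the edges whose inflow and outflow agree at each vertex. Call $\Gamma$ *$D$-covered* if some integer circulation is at least $1$ on every edge and has outflow at most $D$ at every vertex. A strongly connected multigraph with $E$ edges is $E$-covered: add up one cycle through each edge.

**Lemma 1** *Let $\Gamma$ be a strongly connected, $D$-covered multigraph with $E$ edges. For any entry, any exit and any $r\ge1$,*
$$\big|\log N_r(\Gamma)-r\log\rho(\Gamma)\big|\le(2D+3)\,E\,\log(r+1).$$

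The proof follows the classical method of counting paths by their transition counts (Whittle, 1955). We need the explicit error term because Theorem 2 covers small values of $r$ too.

### 4.3 Two modules with almost equal rates

**Definition 7 (Ladders)** *Let $m\ge1$. The modules $\Gamma_0$ and $\Gamma_1$ have four vertices $a_j^-,a_j^+,b_j^-,b_j^+$ at each level $j=0,\dots,m$. Their entry and exit is $a_0^-$.*

*The edges leaving a vertex are described by a linear form in the table below. A term $\kappa a_j$ stands for $\kappa$ edges to $a_j^-$ and $\kappa$ edges to $a_j^+$, and likewise for $\kappa b_j$.*

| Vertex | Linear form |
|---|---|
| $a_0^-$ and $b_0^-$ | $a_0+2b_0$ |
| $a_j^-$ and $b_{j-1}^+$ $(1\le j\le m)$ | $a_{j-1}+b_{j-1}+2a_j$ |
| $a_{j-1}^+$ $(1\le j\le m)$ | $a_{j-1}+b_j$ |
| $b_j^-$ $(1\le j\le m)$ | $b_{j-1}+b_j$ |
| $a_m^+$ | $2a_m$ in $\Gamma_0$, and $a_m+b_m$ in $\Gamma_1$ |
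| $b_m^+$ | $2b_m$ in $\Gamma_0$, and $a_m+b_m$ in $\Gamma_1$ |

**Lemma 2** *Both ladders are strongly connected and $96$-covered, and have at most $32(m+1)$ edges. Their rates satisfy*
$$0<\log\rho(\Gamma_1)-\log\rho(\Gamma_0)\le2^{-2^m}.$$

Informally, in the minimisation of Definition 6, the first row of the table creates an imbalance between $a_0$ and $b_0$. The next three rows pull $a_j$ towards the arithmetic mean of $a_{j-1}$ and $b_{j-1}$, and $b_j$ towards their geometric mean. The imbalance shrinks at least quadratically from level to level, but it never vanishes. The last two rows turn what is left of it into a difference between the rates.

### 4.4 A matching upper bound for separated pairs

**Property 3 (Growth rates)** *The limits $\lambda_p(A)=\lim_r p_r(A)^{1/r}$ and $\lambda_i(A)=\lim_r q_r(A)^{1/r}$ exist.*

**Definition 8 (Separated pair)** *$A$ and $B$ are separated if $\lambda_p(A)\ne\lambda_p(B)$ and $\lambda_i(A)\ne\lambda_i(B)$.*

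**Theorem 3** *Let $R(n)$ be the least integer such that, for every separated pair in every attack graph with at most $n$ arguments, the verdict on $v^r(A)$ and $v^r(B)$ is the same for all $r\ge R(n)$. Then $R(n)$ exists, and*
$$R(n)=2^{2^{\Theta(n)}}.$$

## 5. Cutting the branches by length

Let $v^{\le\ell}(A)$ be obtained from $v(A)$ by deleting the entries greater than $\ell$. This truncation also keeps the first step of the comparison in force. If it settles on a strict comparison, that comparison can be found without choosing $\ell$.

**Theorem 4** *On the arguments of each attack graph there is a complete preordering $\trianglerighteq$, computable in polynomial time from the graph, such that:*

1. *arguments with the same tupled value are equivalent;*
2. *if $v^{\le\ell}(A)\succ v^{\le\ell}(B)$ for all sufficiently large $\ell$, then $A\triangleright B$.*

On acyclic graphs, $\trianglerighteq$ therefore preserves all the equivalences and strict comparisons of Definition 2. It is a total variant of the kind requested by Bonzon et al. (2016). The theorem does not decide whether the truncated verdict settles.

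## 6. Conclusion

We have bounded the number of runs needed when truncated tupled values are compared as finite tuples:

- for disjoint cycles, the threshold is exponential, up to the parity of $r$;
- for arbitrary graphs, it can be doubly exponential, and this order is exact for separated pairs.

Raising the number of runs is therefore not a feasible way to guarantee the final verdict. Two polynomial-time alternatives are available. One can compare the infinite tuples and give up counting their entries (Property 1), or one can count by length (Theorem 4).

Two questions are not settled here. For interconnected cycles, we have no upper bound for pairs which are not separated. We also do not treat other ways of counting runs among such cycles, such as one counter for each elementary cycle.

## Appendix A. The proofs

We use the following observation several times. Consider two distinct sorted tuples of the same cardinality, in which each entry has finite multiplicity. At the least length where the multiplicities differ, the tuple with the greater multiplicity is the lexicographically smaller one.

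Represent a tupled value by the series $\sum z^{\text{length}}$, taken over its branches. The second step of Definition 2 then depends only on the signs of the lowest non-zero even and odd coefficients in the difference of the two series.

**Proof (of Property 1)** Let $M$ be the adjacency matrix and $s$ the indicator vector of the leaves. The number of branches of length $\ell$ for $A$ is $(s^{T}M^\ell)_A$. For each parity of $\ell$, this sequence satisfies the recurrence of order $n$ given by the characteristic polynomial $\chi$ of $M^2$. So does the difference of the sequences for $A$ and $B$. That difference therefore vanishes identically if its first $n$ terms do.

If such a sequence is eventually zero, it is annihilated both by $\chi(x)$ and by a power of $x$. It is then annihilated by their greatest common divisor, which divides $x^n$. Hence a finite tuple has all its entries below $2n$, and a tuple is finite iff it has no entry in $[2n,4n)$. The counts for $\ell<4n$ have $O(n\log n)$ bits and are obtained by matrix multiplication. □

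**Proof (of Property 2)** Every cycle has length divisible by $4$. The leaf $L$ belongs to every preferred or stable extension and attacks the only attacker of $A$. So $A$ belongs to each of these extensions too.

Paths of length $\ell$ from the entry $s$ to the exit $t$ of a module correspond bijectively to paths of length $4\ell+2$ from $s^1$ to $t^3$. Each $u^i$ is visited as often as $u$. The argument representing an edge is visited at most as often as the tail of that edge. Hence $r$-paths correspond to $r$-paths.

The branches for $B$ through $X$ have even length at least $4$. Those through $Y$ have odd length. The only other one is $L\to B$. Thus
$$p_r(B)=q_r(A)=N_r(X),\qquad q_r(B)=p_r(A)=N_r(Y)+1,$$
which gives item 1.

In item 2, all four tuples are infinite, so the second step applies. The tuple $v_p(A)$ starts with $2$, and $v_p(B)$ with at least $4$. The tuple $v_i(B)$ starts with $1$, and $v_i(A)$ with at least $5$. So $v(A)\succ v(B)$.

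For item 3, an attack is used at most as often as its origin is visited. Conversely, each argument on a cycle has a unique incoming attack or a unique outgoing attack. The branch starts and ends outside the cycles, so it uses this attack once per visit. □

**Proof (of Theorem 1)**

*Item 1.* Each strongly connected component is a single vertex or a single cycle. A branch is therefore specified by a branch $\gamma$ without repetitions, together with a number of full turns in each cycle met by $\gamma$. It is an $r$-path iff each of these numbers lies in $\{0,\dots,r-1\}$. The series of $v^r(A)$ is thus
$$P_A(z)=\sum_\gamma z^{|\gamma|}\prod_{C\text{ met by }\gamma}\big(1+z^{|C|}+\dots+z^{(r-1)|C|}\big).$$
The branch $\gamma$ is determined by the set of its first vertices and the set of its last vertices in the components that it meets. So the sum has at most $4^n$ terms.

Fix the parity of $r$. At $z=\pm1$, each term is $0$ or $\pm r^j$, with a sign and an exponent independent of $r$. We have $2p_r(A)=P_A(1)+P_A(-1)$ and $2q_r(A)=P_A(1)-P_A(-1)$. Hence $2(p_r(A)-p_r(B))$ and $2(q_r(A)-q_r(B))$ are integer polynomials in $r$, with coefficients of absolute value at most $4^{n+1}$. By Cauchy's bound on roots, each has a constant sign, possibly zero, for $r\ge4^{n+2}$. This settles the first step.

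For the second step, multiply $P_A-P_B$ by $\prod_C(1-z^{2|C|})$, taken over all cycles. This factor is even and has constant term $1$, so it changes neither the lowest even term nor the lowest odd term. Since $\sum_C|C|\le n$, the product has the form
$$\sum_{j=0}^n z^{rj}Q_j(z),$$
where the polynomials $Q_j$ do not depend on $r$ and have degree less than $3n$. For $r\ge3n$, the summands occupy disjoint, increasing ranges of degrees. The signs of the lowest even and odd terms then depend only on the parity of $r$.

*Item 2.* Apply Property 2 to $\mathcal G(V^{m+1}U,\,U^2)$. We have $2^{m+1}r>r^2+1$ for $1\le r\le2^m$, and the reverse inequality for large $r$. □

**Proof (of Lemma 1)** If $E=0$, then $N_r=\rho=1$. Otherwise $\Gamma$ has at most $E$ vertices. Clearly $\rho\ge1$, and taking $y=(1,\dots,1)$ gives $\rho\le2^E$.

For a non-negative function $f$ on the edges, let $f(u)$ be the outflow at $u$, and put
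$$H(f)=\sum_uf(u)\log f(u)-\sum_\varepsilon f_\varepsilon\log f_\varepsilon ,\qquad\text{with }0\log0=0.$$
The function $H$ is continuous, concave, homogeneous of degree $1$, and non-decreasing in each coordinate.

For integer $f$, put $\Pi(f)=\prod_uf(u)!\,/\prod_\varepsilon f_\varepsilon!$. If all outflows are at most $r$, the usual entropy bounds on multinomial coefficients give
$$(r+1)^{-E}e^{H(f)}\le\Pi(f)\le e^{H(f)}.\tag{1}$$

*The rate as a maximum.* We claim that
$$\log\rho=\max\{H(f): f\text{ is a circulation with all outflows at most }1\}.\tag{2}$$
Let $f$ range over the compact convex set of all non-negative functions with outflows at most $1$. Let $t$ range over the real vectors indexed by the vertices. Consider
$$\Lambda(f,t)=H(f)+\sum_{\varepsilon:u\to w}f_\varepsilon\,(t_w-t_u).$$

The infimum over $t$ is $H(f)$ if $f$ is a circulation, and $-\infty$ otherwise. Now fix $t$ and put $y_u=e^{t_u}$. For a given outflow $f(u)$, Gibbs' inequality shows that the largest contribution of the edges leaving $u$ is $f(u)\log((My)_u/y_u)$. So
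$$\max_f\Lambda(f,t)=\sum_u\max\Big(0,\log\frac{(My)_u}{y_u}\Big).$$
Since $\Lambda$ is continuous, concave in $f$ on a compact convex set, and linear in $t$, the maximum and the infimum can be exchanged (Sion, 1958). This proves (2).

*Upper bound.* Let $f$ count the uses of each edge by an $r$-path. There are at most $(r+1)^E$ possible $f$. A path from the entry is determined by the sequence of its departures from each vertex, so at most $\Pi(f)$ paths have the counts $f$.

Write $f$ as the sum of an integer circulation $g$ and a path without repetitions. Removing that path removes at most one departure at each vertex, which divides the corresponding multinomial coefficient by at most $r$. By (1) and (2),
$$\Pi(f)\le r^E\,\Pi(g)\le r^E\rho^r.$$
Hence $N_r\le(r+1)^{2E}\rho^r$.

*Lower bound.* Put $r'=r-2D-1$. We show that
$$N_r\ge(r+1)^{-2E}\rho^{r'}.\tag{3}$$
This is clear if $r'\le0$, since $N_r\ge1$. Otherwise, let $f^*$ attain (2). By the integrality theorem for circulations, there is an integer circulation $g$ with $\lfloor r'f^*\rfloor\le g\le\lceil r'f^*\rceil$. Add the covering circulation to $g$, and call the sum $f$.

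Then $f\ge1$ and $f\ge r'f^*$ on every edge, so $H(f)\ge r'\log\rho$. All out-degrees are at most $D$, so $f(u)\le r'+2D=r-1$.

Replace each edge $\varepsilon$ by $f_\varepsilon$ labelled copies. The resulting multigraph is connected and Eulerian. By the BEST theorem (van Aardenne-Ehrenfest & de Bruijn, 1951), it has at least $\prod_u(f(u)-1)!$ Eulerian circuits starting with a given edge. Forgetting the labels, we obtain at least $\Pi(f)/\prod_uf(u)$ closed paths at the entry with counts $f$.

Append to each of them a fixed path without repetitions from the entry to the exit. The results are distinct $r$-paths, and (3) follows from (1). Finally, $\rho^{2D+1}\le(r+1)^{(2D+1)E}$, which gives the stated bound. □

**Proof (of Lemma 2)**

*Structure.* Out-degrees are at most $8$, so there are at most $32(m+1)$ edges. The form of each vertex contains its own symbol. Hence each vertex has a loop and an edge to its twin of opposite sign.

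For $1\le j\le m$, there are also edges following the pattern $a_j\to a_{j-1}\to b_j\to b_{j-1}\to a_j$. So any two consecutive levels induce a strongly connected multigraph, and the whole ladder is strongly connected.

Each edge lies within two consecutive levels. Choose a cycle through it within those levels. A vertex at level $j$ lies only on cycles chosen for edges leaving levels $j-1$, $j$ or $j+1$. There are at most $96$ such edges, so the sum of the chosen cycles shows that the ladder is $96$-covered.

*The rates.* For positive variables, define
$$T(a,b,a',b')=\frac1{ab}\cdot\frac{(a+b+2a')^2}{a'}\cdot\frac{(a+b')(b+b')}{b'},$$
and
$$T_0=\frac{(a_0+2b_0)^2}{a_0b_0},\qquad T_j=T(a_{j-1},b_{j-1},a_j,b_j)\quad(1\le j\le m),$$
$$\Phi=\prod_{j=0}^mT_j,\qquad J=\frac{(a_m+b_m)^2}{4a_mb_m}\ \ge1 .$$

In Definition 6, put $a_j=y(a_j^-)+y(a_j^+)$ and $b_j=y(b_j^-)+y(b_j^+)$. Then $(My)_u$ is the form listed for $u$, and it is at least $y_u$. For a fixed sum $a_j$, the product $y(a_j^-)y(a_j^+)$ has maximum $a_j^2/4$, and likewise for $b_j$. Multiplying the forms gives
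$$\rho(\Gamma_0)=4^{2m+3}\inf\Phi,\qquad\rho(\Gamma_1)=4^{2m+3}\inf(\Phi J).\tag{4}$$

We need three elementary facts.

- **(a)** $T$ is homogeneous of degree $0$ and symmetric in $a,b$. Its logarithm is a convex function of the logarithms of its variables.
- **(b)** For fixed $a,b$, the only critical point of $T$ in $(a',b')$ is $a'=(a+b)/2$, $b'=\sqrt{ab}$, and it is the strict global minimum. Similarly, $T_0\ge8$, and $T_0$ is critical or minimal exactly when $a_0=2b_0$.
- **(c)** By (b), $T\ge8(a+b)(\sqrt a+\sqrt b)^2/(ab)\ge64$. The value $64$ is attained when the four variables are equal.

Both infima in (4) are attained. Indeed, normalise $b_0=1$. A bound on $\Phi$ bounds each $T_j$. This confines $a_0$, then $(a_1,b_1)$, and so on, to compact sets of positive numbers.

*The gap is small.* Let $s_j=\log(a_j/b_j)$. Let $W_j(s)$ be the infimum of $\sum_{i>j}\log T_i$ over the variables of the levels after $j$, given $s_j=s$. In particular $W_m=0$. By (a) and (c), $W_j$ is well defined, finite, convex and even. It is therefore non-decreasing in $|s|$.

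Fix a minimiser of $\Phi$ and let $j\ge1$. We claim that
$$|s_j|\le\log\frac{a_{j-1}+b_{j-1}}{2\sqrt{a_{j-1}b_{j-1}}}=\log\cosh\frac{s_{j-1}}2\le\frac{s_{j-1}^2}{8}.$$
Suppose that the first inequality fails. Replace $(a_j,b_j)$ by the two means in (b). This strictly decreases $T_j$, leaves the earlier factors unchanged, and does not increase $W_j(s_j)$. Re-optimising the later levels then contradicts minimality.

The same argument with $T_0$ gives $|s_0|\le\log2<1$. By induction, $|s_m|\le8\cdot8^{-2^m}$. At this minimiser, therefore,
$$\log J=2\log\cosh\frac{s_m}2\le\frac{s_m^2}4\le16\cdot64^{-2^m}\le2^{-2^m}.$$
Together with (4), this proves the upper bound on the gap.

*The gap is not zero.* We have $\min(\Phi J)\ge\min\Phi$. Suppose that they are equal. A minimiser of $\Phi J$ then minimises $\Phi$ and has $J=1$, that is, $a_m=b_m$. Let $j$ be the least level with $a_j=b_j$ at this point.

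If $j<m$, setting all later variables equal to $a_j$ would make all later factors equal to $64$. By minimality and (c), they already equal $64$. So $T_{j+1}$ is at its global minimum, and its partial derivatives in $a_j$ and $b_j$ vanish.

Whether or not $j<m$, stationarity of $\Phi$ now shows that the partial derivatives of $T_j$ in $a_j$ and $b_j$ vanish. If $j=0$, then (b) gives $a_0=2b_0$, a contradiction. If $j\ge1$, then (b) shows that the arithmetic and geometric means of $a_{j-1}$ and $b_{j-1}$ are equal. So $a_{j-1}=b_{j-1}$, contradicting the choice of $j$. □

**Proof (of Theorem 2)** Put $\delta=\log\rho(\Gamma_1)-\log\rho(\Gamma_0)$ and $K=2\cdot195\cdot32(m+1)$; we make no attempt to optimise this constant. By Lemmas 1 and 2, we have $0<\delta\le2^{-2^m}$ and, for all $r\ge1$,
$$e^{r\delta}(2r)^{-K}\le\frac{N_r(\Gamma_1)}{N_r(\Gamma_0)}\le e^{r\delta}(2r)^{K}.$$

Take $X=(VU)^{K+2}\,\Gamma_0$ and $Y=\Gamma_1$, so that $N_r(X)=(2r)^{K+2}N_r(\Gamma_0)$. The graph $\mathcal G(X,Y)$ has $O(m)$ arguments and bounded degree.

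If $r\le2^{2^m}$, then $e^{r\delta}<3$, and
$$N_r(Y)+1<4(2r)^KN_r(\Gamma_0)\le N_r(X).$$
On the other hand, $N_r(Y)/N_r(X)\ge e^{r\delta}(2r)^{-2K-2}$, which tends to infinity with $r$. Both counts are unbounded. All the claims now follow from Property 2. □

**Proof (of Property 3)** Fix $A$ and a parity, and let $c_r$ be the corresponding count, $p_r(A)$ or $q_r(A)$. If $A$ has no branch of this parity, then $c_r=0$ for all $r$ and the limit is $0$.

Otherwise, let $\lambda$ be the maximum of $\prod_i\rho(C_i)$ over the sequences $(C_i)$ of strongly connected components crossed by a branch for $A$ of this parity. Then $1\le\lambda\le2^{n^2}$. We prove the stronger statement that, with an absolute implied constant,
$$|\log c_r-r\log\lambda|=O\big(n^4\log(r+1)\big)\qquad\text{for }r\ge5.\tag{5}$$
Apply Lemma 1 to each component with $D=E$. The error terms add up to at most $5n^4\log(r+1)$.

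For the upper bound, a branch is determined by the set of attacks that it uses between components and by its pieces inside the components. There are at most $2^{n^2}$ such sets, and each fixes the endpoints of the pieces. Lemma 1 bounds the number of choices for each piece.

For the lower bound, take a branch attaining $\lambda$. Replace each piece by a shortest path with the same endpoints and the same parity. Such a path visits each vertex at most twice, because among three visits two are an even number of steps apart.

At the first vertex of the piece in $C_i$, consider the closed $(r-4)$-paths. At least half of them have the same parity. If this parity is odd, append to each of them a fixed shortest odd closed path at that vertex, which also visits each vertex at most twice. Insert one of the resulting even closed paths at the start of each piece.

Distinct choices give distinct branches. All of them are $r$-paths of the required parity. Hence $c_r\ge2^{-n}\prod_iN_{r-4}(C_i)$, where the entry and exit of $C_i$ are both the first vertex of its piece. Lemma 1 and the bound $\lambda\le2^{n^2}$ give (5). □

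**Proof (of Theorem 3)** In the graph of Theorem 2,
$$\lambda_p(A)=\lambda_i(B)=\rho(\Gamma_1)>\rho(\Gamma_0)=\lambda_i(A)=\lambda_p(B).$$
This pair is separated, which gives the lower bound on $R(n)$.

For the upper bound we use two published facts (Basu, Pollack, & Roy, 2006, Theorem 14.16 and Chapter 10).

- Consider an existential formula over the reals with one free variable and $k$ quantified variables. Suppose that its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau$ bits. Then it has a quantifier-free equivalent whose polynomials have degree $d^{O(k)}$ and integer coefficients of $\tau d^{O(k)}$ bits.
- Distinct roots of a non-zero integer polynomial of degree $d$, with coefficients of at most $\tau$ bits, are at distance at least $2^{-(d\tau)^{O(1)}}$.

Let $\lambda=\prod_i\rho(C_i)$ be a non-zero growth rate, and let $M'$ be the block-diagonal adjacency matrix of these components. By Definition 6, $\lambda$ is the endpoint of the half-line of those $z$ for which there exist $x,y$ with
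$$y_u>0,\qquad x_u\ge1,\qquad x_uy_u\ge(M'y)_u\quad\text{for all }u,\qquad\text{and}\qquad\prod_ux_u\le z .$$
After introducing variables for the partial products, this formula has at most $3n$ quantified variables, degree $2$, and coefficients in $\{0,\pm1\}$. The endpoint must be a root of a non-zero polynomial of the quantifier-free equivalent. That polynomial has degree and bit size $2^{O(n)}$.

Now take two distinct non-zero rates $\lambda,\lambda'$, and apply the separation bound to the product of their polynomials. Since both rates lie in $[1,2^{n^2}]$, we obtain
$$|\log\lambda-\log\lambda'|\ge2^{-2^{O(n)}}.$$
By (5), the two counts are strictly ordered like their rates for all $r$ beyond a threshold $2^{2^{O(n)}}$. If exactly one rate is zero, this already holds for $r\ge5$.

For a separated pair, both $p_r(A)-p_r(B)$ and $q_r(A)-q_r(B)$ thus have fixed non-zero signs beyond the threshold. The first step of Definition 2 then fixes the verdict. □

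**Proof (of Theorem 4)** Let $F$ be a real rational function without a pole at $0$. We attach two signs to it.

- If $F(z)/(1-z)$ has no pole in $(0,1]$, put $\sigma(F)=0$. Otherwise, $\sigma(F)$ is the sign of $F(z)/(1-z)$ just to the left of the least such pole.
- $\theta(F)$ is the sign of the lowest non-zero Taylor coefficient of $F$, with $\theta(0)=0$.

We have $\sigma(-F)=-\sigma(F)$. Moreover, if $\sigma(F)\ge0$ and $\sigma(G)\ge0$, then $\sigma(F+G)\ge0$, with equality only if both signs are $0$. Indeed, suppose that one of the two quotients has a pole in $(0,1]$, and approach the least such pole from the left. One quotient tends to $+\infty$, and the other is bounded or also tends to $+\infty$. The sign $\theta$ has the same two properties.

The series of $v(A)$ is $(s^T(I-zM)^{-1})_A$, with $s$ and $M$ as in the proof of Property 1. It is rational, and so are its even part $S_A^p$ and its odd part $S_A^i$. Put $F=S_A^p-S_B^p$ and $G=S_B^i-S_A^i$. Declare $A\trianglerighteq B$ iff the vector
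$$\big(\sigma(F),\ \sigma(G),\ \theta(F),\ \theta(G)\big)$$
is zero or has a positive first non-zero coordinate. Place the leaves together at the top.

The two properties of the signs make this relation complete and transitive. Item 1 is immediate. By Cramer's rule, $F$ and $G$ are quotients of integer polynomials of degree $O(n)$ and polynomial bit size. Computing these polynomials, cancelling common factors, isolating real roots and determining signs take polynomial time (Basu et al., 2006, Chapters 8 and 10).

Assume the hypothesis of item 2. The coefficient of $z^\ell$ in $F/(1-z)$ is the number of defence branches of length at most $\ell$ for $A$, minus that for $B$. It is a non-negative integer for all large $\ell$.

If these coefficients are eventually zero, then $\sigma(F)=0$. Otherwise the radius of convergence $\zeta$ lies in $(0,1]$. By Pringsheim's theorem, a series with eventually non-negative coefficients is singular at its radius of convergence (Flajolet & Sedgewick, 2009, Theorem IV.6). So $\zeta$ is the least positive pole. The function is bounded below on $[0,\zeta)$, and hence $\sigma(F)=1$. The same reasoning applies to $G$.

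If either sign is $1$, then $A\triangleright B$. If both are $0$, the numbers of defence branches agree for all large $\ell$, and so do the numbers of attack branches. The strict comparison then comes from the second step of Definition 2. It gives $\theta(F)\ge0$ and $\theta(G)\ge0$, not both zero. Again $A\triangleright B$. □
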